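# Exact Updating of the Randomly Weighted Lasso on Arbitrary Bounded Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of homotopy steps needed to keep a lasso solution exact as observations arrive. Each penalty is multiplied by a random weight close to one, drawn once and independently of the data. Fix the spread of the weights and let the penalty be a fixed multiple of the square root of the sample size. For every bounded stream of $N$ observations on $m$ variables, the expected total number of steps is then $O(m\sqrt N)$ up to logarithmic factors. Nothing is assumed about serial dependence, rank or conditioning. Up to logarithms, this order is optimal among algorithms that change one variable at a time. With equal weights, a single update by the same homotopy can take exponentially many steps. With the random weights, the expected amortized arithmetic cost is $O(m^2)$ per observation, as for recursive least squares, once $N$ exceeds $m^2$ by a polylogarithmic factor. Fast matrix multiplication lowers this threshold to $m^{1.06}$. We also give step bounds under exponential forgetting, and for the randomly weighted equi-angular covariance estimator when the sample innovation variances stay away from zero.

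*Key words:* Dynamic weighted lasso, Equi-angular, Homotopy, Modified Cholesky decomposition, Randomized lasso, Recursive least squares, Updating

## 1. Introduction

A regression fitted to a time series has to be refitted whenever a new observation arrives. For least squares with $m$ explanatory variables, the classical recursion does this exactly in $O(m^2)$ operations, whatever the data are. The lasso of Tibshirani [23] has no such guarantee. Its solution can be moved from the old data to the new along a homotopy, but each variable that enters or leaves on the way costs an additional step.

The question is pressing in covariance matrix estimation, where the modified Cholesky decomposition (Pourahmadi [19]) produces $m-1$ regressions. Chang and Tsay [5] fitted these regressions by the lasso and balanced the penalties by their equi-angular method. They also introduced the dynamic weighted lasso (DWL) algorithm for changing penalties and adding data. From a simulation with independent normal regressors, they concluded that an update costs nearly $O(m^2)$ once the sample is moderately large. Related homotopies are due to Garrigues and El Ghaoui [7], Asif and Romberg [1], and Lei [14]. To our knowledge, no polynomial bound on the number of steps that is valid for all bounded streams has been published for such an algorithm.

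The existing bounds concern the regularization path of one data set. That path is usually short (Efron et al. [6]), but Mairal and Yu [16] showed that it can have $(3^m+1)/2$ pieces. When the $n\times m$ design is perturbed by normal noise of fixed relative size, Li and Singer [15] obtained a bound of order $n^{1.1}m^6$, and Sharma [21] one of order $nm^{5/2}$ up to a logarithm. Paying such a bound at every observation would leave no advantage to updating. The effect of one observation on the active set has been studied for normal designs, heuristically by Obuchi and Kabashima [18] and rigorously by Auddy et al. [2].

In this paper we leave the data untouched and use the freedom to weight the penalties. The weights are drawn once, independently of the data, and lie within $1\pm\epsilon$ with high probability. The estimator is therefore a mild form of the randomized lasso of Meinshausen and Bühlmann [17]. Suppose that all data entries lie in $[-1,1]$ and that the penalty at time $n$ is $\lambda\sqrt n$ with $\lambda$ fixed. Theorem 4.1 shows that the first $N$ updates together take an expected

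$$O\big(\epsilon^{-1}m\sqrt N\,\big)$$

steps, up to logarithmic factors. The average number of steps per observation thus tends to zero at rate $m/\sqrt N$. The regressors may be collinear, nonstationary, or chosen by an adversary who does not see the weights. The factor $m$ can be replaced by the expected number of variables that ever become active, plus one. The theorem also covers exponential forgetting, and the penalty $\lambda n$ used in [5]. For that penalty, without forgetting, the total is only polylogarithmic in $N$.

Corollary 4.1 converts the step bound into an expected amortized cost of $O(m^2)$ arithmetic operations per observation. For the penalty $\lambda\sqrt n$, this requires $N$ to be of order $m^2$ with ordinary arithmetic and $m^{1.06}$ with fast matrix multiplication, up to logarithms and for fixed $\epsilon$. Theorem 4.2 shows that independent normal regressors already force order $m\sqrt N$ changes of the active set. Hence, up to logarithms, the worst bounded stream is no harder than pure noise. Proposition 4.1 shows that the upper bound fails with equal weights.

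We then consider the equi-angular covariance matrix. Its penalties depend on the current residual variances and sample standard deviations, so they all move with each observation. Theorem 5.1 assumes bounded data and sample innovation variances bounded away from zero. It shows that the randomly weighted estimator can be kept exact with an expected $O(\sqrt N)$ steps per entry of the Cholesky factor, on average and up to logarithms.

The proofs have two parts. We first show that the rate of breakpoints is governed by the Euclidean speed of the residual times the square root of the number of active variables. We then show that two potentials, the optimal objective value and a log-determinant, limit the accumulated rate over any bounded stream. Several tools are borrowed. Our weights perturb the right-hand sides of the dual constraints, a device used for the simplex method by Kelner and Spielman [9] and Bach et al. [3]. Breakpoints are also counted one variable at a time in [21]. Lemma 3.2 combines a relative of the sampling lemma of Gärtner and Welzl [8] with the Gaussian shift argument known from the dual Sudakov inequality [13] and from margin bounds [11]. The log-determinant bound on leverages goes back at least to Lai and Wei [10].

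Section 2 defines the estimators and the algorithm. Section 3 counts the breakpoints of a single homotopy. Section 4 treats the lasso, including running time and lower bounds, and Section 5 treats the equi-angular covariance matrix. Section 6 discusses the limits of the results.

## 2. The Estimators and the Updating Algorithm

### 2.1. The Weighted Lasso and the Equi-Angular Method

Let $X$ be an $n\times m$ matrix with columns $x_k$, let $y\in\mathbb R^n$, and let $\gamma_k>0$. We consider the two problems

$$\text{minimize}\quad \tfrac12\|y-X\beta\|^2+\sum_k\gamma_k|\beta_k|, \tag{1}$$

$$\text{minimize}\quad \|y-X\beta\|+\sum_k\gamma_k|\beta_k|. \tag{2}$$

In (2) we always assume that $y$ is outside the column space of $X$. Problem (1) is the weighted lasso. Problem (2) is a lasso whose penalty is proportional to the norm of its own residual. This is the equi-angular rule of [5], also known as the square-root or scaled lasso [4, 22].

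In both problems, $\beta$ is optimal if and only if there is a vector $u$ with

$$y=X\beta+\sigma u,\qquad |x_k'u|\le\gamma_k\ \text{ for all }k,\qquad x_k'u=\gamma_k\,\mathrm{sign}(\beta_k)\ \text{ if }\beta_k\ne0. \tag{3}$$

Here $\sigma=1$ in (1), while $\sigma=\|y-X\beta\|$ and $\|u\|=1$ in (2). Let $F$ be the optimal value. By duality, $F$ is the maximum over $\{u:|x_k'u|\le\gamma_k\text{ for all }k\}$ of $y'u-\|u\|^2/2$ in (1), and of $y'u$ subject to $\|u\|\le1$ in (2). The maximizer is unique and is the vector $u$ in (3).

We call $\mathcal A=\{k:|x_k'u|=\gamma_k\}$ the active set, and write $P_{\mathcal A}$ for the projection onto the span of its columns. Let $u^J$ be the dual solution when the variables in a set $J$ are deleted. By (3), we have $u=u^J$ if $u^J$ satisfies the constraints in $J$, and also if some optimal $\beta$ vanishes on $J$. Therefore

$$\mathcal A\cap J=\emptyset\iff |x_k'u^J|<\gamma_k\ \text{ for all }k\in J,\qquad\text{and then } u=u^J. \tag{4}$$

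### 2.2. The Proposed Weights

Fix $K\ge\log_2(4m)$. We use penalties $\gamma_k=g_kW_k$, where the scales $g_k>0$ are nonrandom given the data and

$$W_k=(2^{-K}+E_k)^{1/K}. \tag{5}$$

The $E_k$ are independent standard exponential variables, drawn once. Except in Theorem 4.2, the data are fixed and expectations refer to the weights. The letter $C$ denotes absolute constants.

We have $W_k\ge1/2$ and $P(W_k>c)=e^{-H(c)}$, where $H(c)=(c^K-2^{-K})_+$. It follows that $P(\max_k|W_k-1|>\epsilon)\le2me^{-\epsilon K}$. For $\epsilon\le1/2$, the choice $K=\epsilon^{-1}\log(200m)$ thus puts all weights within $1\pm\epsilon$ with probability at least $0.99$. The hazard rate $q=H'$ satisfies

$$q(c)\le2K\{H(c)+1/m\},\qquad c\,q(c)\le K\{H(c)+1/m\}. \tag{6}$$

### 2.3. Computation

When an observation $(x_*,y_*)$ arrives, the solution is updated in two stages.

1. Keeping the old data, move the scales $g_k$ linearly to their new values. For (1), this is a move of the DWL algorithm.
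2. Append the row $x_*'$ to $X$, with response $\tau_0=x_*'\beta$. By (3), this leaves $\beta$ optimal. Then move the new response from $\tau_0$ to $y_*$, as in Lei [14].

As long as the active set and its diagonal sign matrix $S$ do not change,

$$\beta_{\mathcal A}=(X_{\mathcal A}'X_{\mathcal A})^{-1}(X_{\mathcal A}'y-\sigma S\gamma_{\mathcal A}),\qquad u=\sigma^{-1}(I-P_{\mathcal A})y+X_{\mathcal A}(X_{\mathcal A}'X_{\mathcal A})^{-1}S\gamma_{\mathcal A}. \tag{7}$$

In (2), $\sigma$ is determined by $\|u\|=1$. The algorithm follows (7) until a coefficient reaches zero or a constraint becomes tight, and then removes or inserts that variable. We call this a *step*. Locating the next step requires solving linear equations for (1) and quadratic equations for (2).

## 3. Counting the Breakpoints

Throughout this section, $X$ is fixed, and $y(\tau)$ and $g_k(\tau)>0$ are nonrandom affine functions on a compact interval. We assume that either $X$ has full column rank or $g_1(\tau)=\dots=g_m(\tau)$ for all $\tau$. A dot denotes differentiation in $\tau$. Put

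$$a_k=x_k/g_k,\qquad c_k=|a_k'u|,\qquad \pi_k=H(c_k)+1/m.$$

The $k$-th constraint then reads $c_k\le W_k$.

### 3.1. Characterization of the Breakpoints

A *breakpoint* is a pair $(k,\tau)$ with $k\in\mathcal A(\tau)$ and $\beta_k(\tau)=0$. The next lemma shows that the algorithm is well defined and takes one step per breakpoint.

**Lemma 3.1.** *With probability one, $\beta(\tau)$ is unique and continuous, and the breakpoints occur at finitely many distinct interior times. At each of them the variable concerned enters or leaves the active set. For a nonrandom Borel set $\mathcal D$, the expected number of breakpoints with $(\tau,u(\tau))\in\mathcal D$ is*

$$E\int \mathbf 1_{\mathcal D}(\tau,u(\tau))\sum_{k\notin\mathcal A(\tau)}q(c_k)\,|\dot c_k|\,d\tau. \tag{8}$$

*Proof.* Suppose that the scales are equal. For each linearly dependent set of columns, fix a nontrivial relation $\sum v_kx_k=0$. If the whole set is active at some $\tau$, then $\sum\pm v_kW_k=0$ for some signs, which has probability zero. So under either assumption, the active columns are almost surely linearly independent at all $\tau$, and $\beta(\tau)$ is unique. The same holds when variables are deleted.

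The solutions are bounded and have closed graphs, so they are continuous. They are semialgebraic by (3). Hence their coordinates, and the functions $f_k$ below, are continuously differentiable and either constant or strictly monotone on each of finitely many open intervals that cover all but finitely many points [24].

Let $f_k(\tau)=|a_k'u^{\{k\}}(\tau)|$, which does not depend on $W_k$. By Section 2.1, $k$ is inactive if $f_k<W_k$, is at a breakpoint if $f_k=W_k$, and has $\beta_k\neq0$ if $f_k>W_k$. Since $W_k$ has a density, almost surely $f_k-W_k$ has finitely many zeros, all interior, and changes sign at each.

If $(k,\tau)$ and $(l,\tau)$ are distinct breakpoints, then $(l,\tau)$ is a breakpoint of the problem without $k$. Such times form a finite set that does not depend on $W_k$, and almost surely $f_k\ne W_k$ on it. Thus the breakpoint times are distinct.

Now condition on the weights other than $W_k$. At a breakpoint of $k$ we have $u=u^{\{k\}}$. A change of variables on each monotone piece shows that the expected number of those in $\mathcal D$ is

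$$\int\mathbf 1_{\mathcal D}(\tau,u^{\{k\}})\,q(f_k)\,e^{-H(f_k)}\,|\dot f_k|\,d\tau.$$

The factor $e^{-H(f_k)}$ is the conditional probability that $k\notin\mathcal A(\tau)$. On that event, $u=u^{\{k\}}$ and $c_k=f_k$ near $\tau$. Taking expectations and summing over $k$ gives (8). □

### 3.2. The Rate of Breakpoints

The quantity $H(c_k)$ measures how close an inactive variable is to entering. The next lemma says that a direction nearly orthogonal to the active columns cannot be strongly correlated with many columns that are close to entering. This holds for every design.

**Lemma 3.2.** *Fix $\tau$ and suppose that $\|a_k\|\le\nu$ for all $k$. There is a random variable $\Xi\ge\log(4m)$ with $Ee^{\Xi}\le20m$ such that $\sum_{k\notin\mathcal A}\pi_k\le\Xi(1+|\mathcal A|)$ and, simultaneously for all $z\in\mathbb R^n$,*

$$\sum_{k\notin\mathcal A}\pi_k|a_k'z|\le\Xi\Big\{7\nu\sqrt{1+|\mathcal A|}\,\|z\|+3(1+|\mathcal A|)\max_{k\in\mathcal A}|a_k'z|\Big\}. \tag{9}$$

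*Here an empty maximum is zero. In particular, $E\Xi^2\le C\log^2(4m)$.*

*Proof.* For a nonrandom set $J$, let

$$Y_J=\mathbf 1\{\mathcal A\cap J=\emptyset\}\exp\Big\{\sum_{k\in J}H(c_k)\Big\}.$$

The vector $u^J$ depends only on the weights outside $J$. By (4), the event $\mathcal A\cap J=\emptyset$ has conditional probability $\exp\{-\sum_{k\in J}H(|a_k'u^J|)\}$ given those weights, and on this event $c_k=|a_k'u^J|$. Hence $EY_J=1$.

Put $L=\log(4m)$ and $r=\nu\sqrt{2L}$. Let $\mathsf G$ be the standard normal measure on $\mathbb R^n$, and let $J(\zeta)=\{k:|a_k'\zeta|>2r\}$. Define

$$Z_1=\sum_{B\subset\{1,\dots,m\}}(2m)^{-|B|}Y_{B^c},\qquad Z_2=\int Y_{J(\zeta)}\,\mathsf G(d\zeta),\qquad \xi=\log(1+Z_1+2Z_2),$$

and set $\Xi=L+\xi$. Since $EZ_1\le\sqrt e$ and $EZ_2=1$, we have $Ee^\xi\le5$, which gives the moment bounds. The term $B=\mathcal A$ of $Z_1$ gives

$$\sum_{k\notin\mathcal A}\pi_k\le|\mathcal A|L+\xi+1\le\Xi(1+|\mathcal A|).$$

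The set $\mathcal C=\{\zeta:\max_k|a_k'\zeta|\le r\}$ is symmetric, and $\mathsf G(\mathcal C)\ge1-2me^{-L}=1/2$. So for every $v$,

$$\mathsf G(v+\mathcal C)=e^{-\|v\|^2/2}\int_{\mathcal C}\cosh(v'\zeta)\,\mathsf G(d\zeta)\ge\tfrac12e^{-\|v\|^2/2}.$$

Suppose that $|a_k'v|\le r$ for all $k\in\mathcal A$. For $\zeta\in v+\mathcal C$, the set $J(\zeta)$ misses $\mathcal A$ and contains every $k$ with $|a_k'v|>3r$. Restricting the integral $Z_2$ to $v+\mathcal C$ therefore yields

$$\sum_{k:\,|a_k'v|>3r}H(c_k)\le\tfrac12\|v\|^2+\xi. \tag{10}$$

For $t>0$, let $\Psi(t)$ be the sum of $\pi_k$ over inactive $k$ with $|a_k'z|>t$. It is always at most $\Xi(1+|\mathcal A|)$, and it vanishes for $t\ge\nu\|z\|$. If $3\max_{k\in\mathcal A}|a_k'z|\le t<\nu\|z\|$, then (10) applies to $v=3rz/t$ and gives

$$\Psi(t)\le 9L\nu^2\|z\|^2/t^2+\xi+1\le10\,\Xi\,\nu^2\|z\|^2/t^2.$$

The left side of (9) equals $\int_0^\infty\Psi(t)\,dt$. The claim follows from $\int_0^\infty\min(A,B/t^2)\,dt=2\sqrt{AB}$ and $2\sqrt{10}<7$. □

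### 3.3. Adding an Observation

We now specialize to the second stage. The matrix $X$ includes the new row, the scales are constant, and $\tau$ is the last coordinate of $y$. Let $e$ be the last unit vector of $\mathbb R^n$. We assume that the old problem also satisfies the conditions of this section, so that its solution is almost surely unique.

Let $Q$ project onto the orthogonal complement of the active columns in problem (1), and of the active columns and $u$ in problem (2). Differentiating (3) gives $e=X\dot\beta+\dot\sigma u+\sigma\dot u$, with $\dot u$ in the range of $Q$. With $h=e'(I-Q)e\in[0,1]$, we obtain

$$\dot u=Qe/\sigma,\qquad e'\dot u=(1-h)/\sigma,\qquad X\dot\beta+\dot\sigma u=(I-Q)e,\qquad\|(I-Q)e\|=\sqrt h. \tag{11}$$

The function $e'u(\tau)$ is nondecreasing. It vanishes only at $\tau_0$, because at any zero $\beta(\tau)$ solves the old problem. So the open interval traversed in the stage is $\{\tau:(y_*-\tau)\,e'u(\tau)>0\}$. Although $\tau_0$ is random, this condition has the form allowed in Lemma 3.1.

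All integrals below run over this interval, and by symmetry we write the pathwise arguments for $\tau_0<y_*$. Define

$$\mathcal E=\int|y_*-\tau|\,(1-h)\,d\tau.$$

The dual representation of $F$ gives $\dot F=e'u$. Hence $F$ increases throughout the stage, by the total amount

$$\Delta F=\int|y_*-\tau|\,\frac{1-h}{\sigma}\,d\tau. \tag{12}$$

Let $R\ge4$, and let $U$ contain every variable that is active during the stage. Define the ridge leverage

$$\ell=x_{*U}'\big(X_U'X_U+R^{-20}I\big)^{-1}x_{*U}\le1.$$

If the total change $\Delta\beta$ satisfies $\|\Delta\beta\|\le R$, the Cauchy–Schwarz inequality gives $|x_*'\Delta\beta|\le\sqrt\ell\,\|X\Delta\beta\|+R^{-9}$. Since $h=x_*'\dot\beta+\dot\sigma\,e'u$ by (11), it follows that

$$\int h\le\sqrt\ell\int\|X\dot\beta\|+\int|\dot\sigma|\,|e'u|+R^{-9}. \tag{13}$$

The small ridge term is what will make the final bounds independent of the conditioning of $X$.

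**Lemma 3.3.** *We have $\int(1-h)\le\sqrt{2\mathcal E}$. If the stage stays in $[-R,R]$ and $\int h\le b\int\sqrt h+R^{-9}$ for some $b\ge0$, then*

$$\int\sqrt{h(1-h)}\le Cb\sqrt{\mathcal E\log R}+CR^{-4}.$$

*Proof.* Let $V(\tau)=\int_{\tau_0}^\tau(1-h)$, $V_*=V(y_*)$ and $\delta=R^{-9}$. Since $0\le\dot V\le1$, we have $\mathcal E=\int V\ge\int V\dot V=V_*^2/2$.

Let $D=y_*-\tau_0=V_*+\int h$. The hypothesis gives $\int h\le b(D\int h)^{1/2}+\delta$, and so $\int h\le b^2D+2\delta$. If $b^2\le1/2$, this implies $\int h\le2b^2V_*+4\delta$. Hence

$$\int\sqrt{h(1-h)}\le\Big(V_*\int h\Big)^{1/2}\le2b\sqrt{\mathcal E}+2\sqrt{2R\delta}.$$

If $b^2>1/2$, the part of the interval within $\delta$ of $y_*$ contributes at most $\delta$. On the rest, the Cauchy–Schwarz inequality with weight $y_*-\tau$ bounds $\int\sqrt{1-h}$ by $\{\mathcal E\log(2R/\delta)\}^{1/2}$. □

**Proposition 3.1.** *Let $\nu,\omega,\sigma_-,R$ be nonrandom, with $R\ge\max(4,m,\nu/\sigma_-)$. Suppose that $\|a_k\|\le\nu$, $|a_k'e|\le\omega$ and $\sigma\ge\sigma_-$, and that the hypotheses of Lemma 3.3 hold with a random $b$. Let $s\le m$ be a random upper bound on $|\mathcal A|$ during the stage. Then the expected number of steps in the stage is at most*

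$$\frac{CK(\log R)^{3/2}}{\sigma_-}\,E\Big[\big\{\nu b\sqrt{1+s}+\omega(1+s)\big\}\sqrt{\mathcal E}\Big]+\frac{CK}{R}.$$

*Proof.* We may assume $\omega\le\nu$. If $h>1/2$, apply (9) to $z=Qe$, which is orthogonal to the active columns and has norm $\sqrt{1-h}$. If $h\le1/2$, apply it to $z=(I-Q)e$. In this case $\|z\|=\sqrt h$, we have $|a_k'z|=|a_k'e|\le\omega$ for active $k$, and $|a_k'Qe|\le\omega+|a_k'z|$ for all $k$. In both cases (6) and (11) give

$$\sum_{k\notin\mathcal A}q(c_k)|\dot c_k|\le\frac{2K\,\Xi(\tau)}{\sigma_-}\Big\{10\nu\sqrt{(1+s)h(1-h)}+8\omega(1+s)(1-h)\Big\}.$$

Write $\Xi\le5\log R+(\Xi-5\log R)_+$. For each $\tau$, the second term has expectation at most $20mR^{-5}$, and the factor multiplying it is at most $CKR^2$. Its contribution to (8), integrated over $[-R,R]$, is therefore at most $CK/R$. For the first term, integrate pathwise and use Lemma 3.3. □

## 4. Updating the Lasso

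### 4.1. The Number of Steps

Let $(x^{(i)},y^{(i)})\in\mathbb R^m\times\mathbb R$, $i=1,\dots,N$, be the observations. Fix a forgetting factor $\rho\in[1/2,1]$, an exponent $\alpha\in[1/2,1]$ and a constant $\lambda>0$. The effective sample size is $t_n=1+\rho+\dots+\rho^{n-1}$, so that $t_n=n$ when $\rho=1$. At time $n$ we

$$\text{minimize}\quad\frac12\sum_{i\le n}\rho^{n-i}\big(y^{(i)}-\beta'x^{(i)}\big)^2+\lambda t_n^\alpha\sum_kW_k|\beta_k|. \tag{14}$$

Before each update we multiply the old rows by $\sqrt\rho$ and the penalty by $\rho$, which does not change the solution. We then run the two stages. The first update starts from $\beta=0$ and needs only the second stage.

**Theorem 4.1.** *Suppose that all entries of the observations lie in $[-1,1]$ and that the weights are given by (5). Let $\mathcal N$ be the total number of steps in the $N$ updates. Let $U$ be the set of variables that are active at some point of the run, and put $s=\min(|U|,N)$ and $\Lambda=\log\{4mN(1+1/\lambda)\}$. Then*

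$$E\mathcal N\le CK(1+1/\lambda)\Lambda^3\,(1+Es)\,\frac{N}{t_N^{\alpha}}.$$

*In particular, if $\rho=1$, then $E\mathcal N\le CK(1+1/\lambda)\Lambda^3\min(m,N)\,N^{1-\alpha}$.*

*Proof.* Put $R=e^\Lambda$. The active columns are linearly independent, so $|\mathcal A|\le s$ throughout. Since $t_n/n$ is nonincreasing,

$$\sum_{n\le N}t_n^{-1}\le\Lambda N/t_N. \tag{15}$$

*First stages.* For $n\ge2$, the common scale $g$ rises from $\rho\lambda t_{n-1}^\alpha$ to $\lambda t_n^\alpha$. We have $t_n=\rho t_{n-1}+1\ge3/2$ and $\rho\ge1-1/t_n$. The ratio of the two scales is therefore at most $t_n/(t_n-1)\le3$. This gives $\dot g/g\le3/t_n$ for $\tau\in[0,1]$, and $\|a_k\|\le3t_n^{1/2-\alpha}/\lambda$.

By (7), $|\dot c_k|=|a_k'z|$ with $z=(\dot g/g)(I-P_{\mathcal A})y$. This vector is orthogonal to the active columns and has norm at most $3t_n^{-1/2}$. By (6), (8), (9) and the Cauchy–Schwarz inequality, the stage takes at most $CK\Lambda\lambda^{-1}t_n^{-\alpha}\sqrt{1+Es}$ steps in expectation. By (15), $\sum_nt_n^{-\alpha}\le\Lambda Nt_N^{-\alpha}$, so the first stages obey the asserted bound.

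*Second stages.* Let $\mathcal E_n$ and $\ell_n$ be the quantities of Section 3.3 for the $n$-th update, using the same set $U$ for all $n$. At both ends of the stage, $F\le t_n/2$, and so $\|\beta\|_1\le\sqrt N/\lambda$. Hence the stage stays in $[-R,R]$ and $\|\Delta\beta\|\le R$.

Since $\sigma=1$, (11) and (13) allow $b=\sqrt{\ell_n}$. Apply Proposition 3.1 with $\nu=t_n^{1/2-\alpha}/\lambda$, $\omega=t_n^{-\alpha}/\lambda$ and $\sigma_-=1$. The expected number of steps in all second stages is at most

$$CK+\frac{CK\Lambda^{3/2}}{\lambda}\,E\sum_{n\le N}\Big\{\sqrt{(1+s)\ell_n}+\frac{1+s}{\sqrt{t_n}}\Big\}\sqrt{t_n^{1-2\alpha}\mathcal E_n}. \tag{16}$$

We bound the sum pathwise with two potentials. The first is the optimal value $F_n\in[0,t_n/2]$ of (14). The first stage raises the penalty, so (12) gives $F_n\ge\rho F_{n-1}+\mathcal E_n$. Since $(1-\rho)t_i\le1$,

$$\sum_{i\le n}\mathcal E_i\le F_n+(1-\rho)\sum_{i<n}F_i\le n\qquad\text{for every }n.$$

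The sequence $t_n^{1-2\alpha}$ is nonincreasing. Summation by parts and (15) therefore give

$$\sum_{n\le N}t_n^{1-2\alpha}\mathcal E_n\le\sum_{n\le N}t_n^{1-2\alpha}\le\Lambda Nt_N^{1-2\alpha}. \tag{17}$$

The second potential is $\log\det B_n$, where $B_n=\sum_{i\le n}\rho^{n-i}x^{(i)}_U(x^{(i)}_U)'+R^{-20}I$. We have $B_n-x_U^{(n)}(x_U^{(n)})'\succeq\rho B_{n-1}$. By the matrix determinant lemma,

$$\ell_n\le-\log(1-\ell_n)\le\log\det B_n-\log\det B_{n-1}+|U|\log(1/\rho).$$

Moreover $\log(1/\rho)\le2/t_N$ and $\ell_n\le1$. Summing, we get

$$\sum_{n\le N}\ell_n\le\min\big\{N,\ |U|(22\Lambda+2N/t_N)\big\}\le Cs\Lambda N/t_N. \tag{18}$$

By the Cauchy–Schwarz inequality with (15), (17) and (18), the sum in (16) is at most $C\Lambda(1+s)Nt_N^{-\alpha}$. □

### 4.2. Time Complexity

We count exact arithmetic operations and comparisons. The fast version below delays rank-one updates, as in Sankowski [20]. It uses the result of Le Gall and Urrutia [12] that an $m\times\lceil m^{0.53}\rceil$ matrix can be multiplied by an $\lceil m^{0.53}\rceil\times m$ matrix in $O(m^{2.06})$ operations.

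**Corollary 4.1.** *Under the assumptions of Theorem 4.1, the $N$ exact solutions of (14) can be computed online in $O(Nm^2+\mathcal Nm^{\theta})$ operations. Here $\theta=2$ with ordinary arithmetic and $\theta=1.53$ with fast matrix multiplication. The expected amortized cost is $O(m^2)$ per observation whenever*

$$t_N^\alpha\ge K(1+1/\lambda)\Lambda^3m^{\theta-1}.$$

*Proof.* Let $G=X'X$, and let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. Let $B$ have $k$-th column $Ge_k$ if $k\in\mathcal A$ and $e_k$ otherwise. It is invertible because the active columns are linearly independent. Set $\zeta_k=\beta_k$ for active $k$ and $\zeta_k=x_k'u$ otherwise. By (3),

$$B\zeta=X'y-\sum_{k\in\mathcal A}S_{kk}\gamma_ke_k.$$

Between steps, the right side has the form $v_0+\tau v_1$. Given $B^{-1}v_0$ and $B^{-1}v_1$, the next step is located in $O(m)$ operations.

We maintain these two vectors and the matrix $M=B^{-1}[G,I]$. A step replaces column $k$ of $B$ by a column of $[G,I]$. If $p$ is the corresponding column of $M$, then $M$ becomes $M-(p-e_k)e_k'M/p_k$. The vectors $v_0,v_1$ change by multiples of $e_k$. So a step needs a bounded number of rows and columns of $M$, one rank-one update, and $O(m)$ further operations.

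Discounting the data rescales rows and columns of $M$. Appending an observation changes both $B$ and $[G,I]$ by rank one. By the Sherman–Morrison formula, it needs a bounded number of matrix-vector products and rank-one updates, as does initializing a stage. This proves the claim with $\theta=2$.

For $\theta=1.53$, store $M$ as an explicit matrix plus a list of at most $\lceil m^{0.53}\rceil$ rank-one terms coming from steps. A row or column of $M$ then costs $O(m^{1.53})$, while a matrix-vector product or a rescaling still costs $O(m^2)$. When the list is full, add it to the explicit matrix by one rectangular multiplication. This costs $O(m^{2.06-0.53})$ per step. The last assertion follows from Theorem 4.1. □

### 4.3. Lower Bounds

In this subsection $\rho=1$ and $\alpha=1/2$. Any algorithm that inserts or removes one variable at a time needs at least $|\mathcal A_n\triangle\mathcal A_{n+1}|$ steps to pass between consecutive active sets.

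**Theorem 4.2.** *Let the regressors be independent standard normal variables and the responses be independent symmetric random signs, independent of the regressors. Fix any weights in $[1/2,2]$. There is $c_\lambda>0$, depending only on $\lambda$, such that for $N\ge4\max(8m,4/\lambda^2)$,*

$$E\sum_{n<N}|\mathcal A_n\triangle\mathcal A_{n+1}|\ge c_\lambda m\sqrt N.$$

*Proof.* Fix $k$ and $n\ge\max(8m,4/\lambda^2)$. Write the residual of the lasso without variable $k$ at time $n+1$ as $(r,\varrho)\in\mathbb R^n\times\mathbb R$. It is independent of column $k$ and has norm at most $\sqrt{n+1}$.

The least squares fit to the first $n$ responses has expected squared norm at most $m$. By Markov's inequality, the least squares residual has norm at least $\sqrt n/2$ with probability at least $5/6$, and then $\|r\|\ge\sqrt n/2$. By exchangeability, the ordinary leverage $\bar h$ of row $n+1$ has mean at most $m/n$. So $\bar h\le1/2$ with probability at least $3/4$. Neither event involves $y^{(n+1)}$.

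Let $\Delta$ be the change in the lasso fit without variable $k$ when $y^{(n+1)}$ goes from $-1$ to $1$. Monotonicity of the subdifferential gives $\|\Delta\|^2\le2e'\Delta$. Also $e'\Delta\le\bar h^{1/2}\|\Delta\|$, and so $e'\Delta\le2\bar h$. When $\bar h\le1/2$, the two possible values of $\varrho$ thus differ by at least one. Consequently, with probability at least $1/4$,

$$\|r\|\ge\sqrt n/2\quad\text{and}\quad|\varrho|\ge1/2.$$

Condition on everything except column $k$, and assume this event. Write that column as $(v,\chi)\in\mathbb R^n\times\mathbb R$, and put $\gamma=\lambda W_k\sqrt{n+1}$. Since $v'r\sim N(0,\|r\|^2)$, we have $|v'r-\gamma|\le1/2$ with probability at least $c_\lambda/\sqrt n$.

Given such a $v$, the status of $k$ at time $n$ is determined. By (4), $k$ is inactive at time $n+1$ exactly when $|v'r+\varrho\chi|<\gamma$. It is therefore active with probability at least $P(\chi>1)$. It is inactive whenever $1/2<-\varrho\chi<2\gamma-1/2$. This describes an interval for $\chi$ of length at least $\lambda/2$ with an endpoint in $[-1,1]$. Both outcomes thus have probability bounded below in terms of $\lambda$. After decreasing $c_\lambda$, the status of $k$ changes with probability at least $c_\lambda/\sqrt n$. Sum over $k$ and $n$. □

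With probability at least $1-2(mN)^{-2}$, these regressors are bounded by $\{6\log(mN)\}^{1/2}$. Dividing the regressors and $\lambda$ by this number leaves the active sets unchanged and gives a stream covered by Theorem 4.1. The order $m\sqrt N$ in that theorem is therefore optimal up to logarithms.

The next result shows that the randomization cannot simply be dropped. It uses the theorem of Mairal and Yu [16] that, for each $p$, some lasso problem with an invertible $p\times p$ design has a path with $(3^p+1)/2$ linear pieces.

**Proposition 4.1.** *Let $m=2p+1$ and $W_k\equiv1$. For every $\lambda>0$ and all large $N$, there is a stream with entries in $[-1,1]$ whose last update passes through $(3^p-1)/2$ breakpoints.*

*Proof.* Take the problem of [16], with design $\tilde X$. After rotation and scaling, its response is the last unit vector $e_p$ and the entries of $\tilde X$ lie in $[-1,1]$. Put $\gamma=\lambda\sqrt N$ and $n_0=N-p$, and take $N$ so large that $\gamma<n_0/2$. For $0<\delta<1$, use the columns and response

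$$x_0=\binom{\mathbf 1_{n_0}}{0},\qquad x_k^\pm=\binom{(1-\delta)\mathbf 1_{n_0}}{\pm\tilde x_k},\qquad y=\binom{\mathbf 1_{n_0}}{\tau e_p}.$$

Let $\tilde\beta$ and $\tilde u$ solve (1) for $(\tilde X,\tau e_p)$ with penalty $\delta\gamma$. Then $\|\tilde\beta\|_1\le\tau\|\tilde X^{-1}e_p\|_1$. Choose $y_*\in(0,1]$ so small that this is below $1/2$ for $0\le\tau\le y_*$.

Give $x_k^\pm$ the coefficient $\max(\pm\tilde\beta_k,0)$, and give $x_0$ the coefficient $1-\gamma/n_0-(1-\delta)\|\tilde\beta\|_1>0$. The residual is $u=(\gamma\mathbf 1_{n_0}/n_0,\ \tilde u)$. It satisfies $x_0'u=\gamma$ and $(x_k^\pm)'u=(1-\delta)\gamma\pm\tilde x_k'\tilde u$, so (3) holds. At most one column of each pair is active, so the solution is unique.

The last update moves $\tau$ from $0$ to $y_*$. Meanwhile $\tilde\beta/\tau$ follows the path of [16] as its penalty decreases from infinity to $\delta\gamma/y_*$. For small $\delta$ it passes every kink. □

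## 5. Updating the Equi-Angular Covariance Matrix

Now let the observations be vectors in $\mathbb R^m$. At time $n$, let $\mathbf y_k\in\mathbb R^n$ hold the values of variable $k$, and put $w_{n,k}=\|\mathbf y_k\|/\sqrt n$. For $j=2,\dots,m$ and a fixed $\kappa>0$, we

$$\text{minimize}\quad\Big\|\mathbf y_j-\sum_{k<j}\phi_{jk}\mathbf y_k\Big\|+\kappa\sum_{k<j}w_{n,k}W_k|\phi_{jk}|. \tag{19}$$

Let $\hat T$ be unit lower triangular with entries $-\hat\phi_{jk}$, and let $\hat D$ be the diagonal matrix of mean squared residuals. The estimator is $\hat\Sigma=\hat T^{-1}\hat D(\hat T')^{-1}$. With $W_k\equiv1$, it is the equi-angular covariance matrix of [5] with their $\eta$ equal to $2\kappa\sqrt n$. Every active regressor then has absolute correlation $\kappa/\sqrt n$ with its residual.

The new difficulty is that the scales $g_k=\kappa w_{n,k}$ do not move in proportion. For an ill-conditioned design, a small change in their ratios can move the residual quickly. The next lemma shows that the random weights smooth out this effect.

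**Lemma 5.1.** *Consider (2) with $X$ of full column rank and $y$ fixed. Let the scales move linearly over $\tau\in[0,1]$, with $|\dot g_k|\le d\,g_k(\tau)$ for all $k$ and $\tau$. Then*

$$E\int_0^1\sigma\|\dot u\|^2\,d\tau\le5K\sqrt m\,d^2\|y\|.$$

*Proof.* Take the inner product of $0=X\dot\beta+\dot\sigma u+\sigma\dot u$ with $\dot u$. We have $u'\dot u=0$, and $x_k'\dot u=\dot\gamma_k\,\mathrm{sign}(\beta_k)$ for active $k$. Hence

$$\int_0^1\sigma\|\dot u\|^2\,d\tau=\sum_k\dot g_kW_k\big\{|\beta_k(0)|-|\beta_k(1)|\big\}.$$

Regard $\beta$ as a function of the penalty vector, and define $\varphi(\gamma)=\sum_k\{\dot g_k/g_k(0)\}\gamma_k|\beta_k(\gamma)|$. Since $\sum_k\gamma_k|\beta_k|\le F\le\|y\|$, we have $|\varphi|\le d\|y\|$. Also $\dot g_k/g_k(0)-\dot g_k/g_k(1)\in[0,d^2]$. The integral is therefore at most

$$\varphi(\gamma(0))-\varphi(\gamma(1))+d^2\|y\|.$$

It suffices to show that the laws of $\gamma(0)$ and $\gamma(1)$ are within $2K\sqrt m\,d$ in total variation. We may assume $Kd\le1$. Put $v_k=K\log\{g_k(1)/g_k(0)\}$, so that $|v_k|\le Kd$. The map $\gamma_k\mapsto\{\gamma_k/g_k(0)\}^K$ sends the two vectors to $(2^{-K}+E_k)_k$ and $(e^{v_k}2^{-K}+e^{v_k}E_k)_k$. Compare both with $(2^{-K}+e^{v_k}E_k)_k$.

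Its Kullback–Leibler divergence from the first vector is $\sum_k(e^{v_k}-1-v_k)\le\sum_kv_k^2$. By Pinsker's inequality, that distance is at most $K\sqrt m\,d$. It differs from the second vector by a shift, and that distance is at most $\sum_k2^{-K}|1-e^{-v_k}|\le Kd$. □

The *sample innovation variance* of variable $j$ at time $n$ is the mean squared residual from the least squares regression of $\mathbf y_j$ on $\mathbf y_1,\dots,\mathbf y_{j-1}$.

**Theorem 5.1.** *Suppose that all data entries lie in $[-1,1]$, and that all sample innovation variances are at least $\sigma_0^2>0$ for $n_0\le n\le N$. Let the weights be given by (5), and put $\Lambda=\log\{4mN(1+1/\kappa)/\sigma_0\}$. Starting from the solution at time $n_0$, the total number $\mathcal N$ of steps used to update all regressions (19) through time $N$ satisfies*

$$E\mathcal N\le CK^{3/2}(1+1/\kappa)\,\sigma_0^{-5}\Lambda^2\,m^2\sqrt N.$$

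*Proof.* We prove the bound with $m$ in place of $m^2$ for one regression. Its design has full column rank, and $\sigma_0\le w_{n,k}\le1$. Let $\Pi$ project onto the orthogonal complement of all its regressors. A least squares residual sum of squares cannot decrease when a row is added. So throughout the $n$-th update,

$$\sigma\ge\|\Pi y\|\ge\sigma_-:=\sigma_0\sqrt{n/2}.$$

In both stages $\|a_k\|\le\nu:=\sqrt n/\kappa$. We also have $\sigma\le F\le\sqrt n$, where in the second stage we use the fact that $F$ increases to its final value.

*First stages.* Since $|w_{n,k}^2-w_{n-1,k}^2|\le1/n$, Lemma 5.1 applies with $d_n=1/(2n\sigma_0^2)$. It gives

$$E\int\|\dot u\|^2\le CK\sqrt m\,d_n^2/\sigma_0.$$

We have $|\dot c_k|\le|a_k'\dot u|+d_nc_k$ for all $k$, and $|a_k'\dot u|\le d_nW_k$ for active $k$. By (6) and Lemma 3.2, the integrand in (8) is at most

$$CK\,\Xi\,\big\{\nu\sqrt m\,\|\dot u\|+m\,d_n\max_kW_k\big\}.$$

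By Jensen's inequality, $E\max_kW_k^2\le(2m)^{2/K}\le4$. The Cauchy–Schwarz inequality now bounds the expected number of steps by

$$CK\Lambda\Big\{\frac{K^{1/2}m^{3/4}}{\kappa\sigma_0^{5/2}\sqrt n}+\frac{m}{\sigma_0^2n}\Big\}.$$

The sum over $n\le N$ is within the required bound.

*Second stages.* Put $R=e^\Lambda$. We have $\|\beta\|_1\le2\sqrt N/(\kappa\sigma_0)$, so the stage stays in $[-R,R]$ and $\|\Delta\beta\|\le R$. Applying $\Pi$ to the third identity of (11) gives $|\dot\sigma|\,\|\Pi y\|/\sigma\le\sqrt h$. Hence

$$|\dot\sigma|\le\sqrt{2h}/\sigma_0,\qquad\|X\dot\beta\|\le3\sqrt h/\sigma_0.$$

By (11) and Lemma 3.3, $|e'u|\le\sqrt{2\mathcal E_n}/\sigma_-$. Thus (13), with $U$ the set of all regressors, allows

$$b=3\sigma_0^{-2}\big(\sqrt{\ell_n}+\sqrt{\mathcal E_n/n}\big).$$

Apply Proposition 3.1 with $\omega=1/(\kappa\sigma_0)$. The expected number of steps in all second stages is at most

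$$CK+\frac{CK\Lambda^{3/2}}{\kappa\sigma_0^3}\,E\sum_n\Big\{\sqrt{m\ell_n\mathcal E_n}+\sqrt m\,\frac{\mathcal E_n}{\sqrt n}+m\sqrt{\mathcal E_n/n}\Big\}. \tag{20}$$

By (12), the $n$-th second stage raises $F$ by at least $\mathcal E_n/\sqrt n$. The $n$-th first stage divides each penalty by at most $1+d_n$, so it lowers $F$ by at most $d_n\sqrt n$. Since $0\le F\le\sqrt N$,

$$\sum_n\frac{\mathcal E_n}{\sqrt n}\le\sqrt N+\sum_nd_n\sqrt n\le\frac{2\sqrt N}{\sigma_0^2},\qquad\text{and so}\qquad\sum_n\mathcal E_n\le\frac{2N}{\sigma_0^2}.$$

As in (18), $\sum_n\ell_n\le Cm\Lambda$. By the Cauchy–Schwarz inequality, the sum in (20) is at most $C\sigma_0^{-2}m\sqrt{\Lambda N}$. This completes the proof. □

## 6. Discussion

We have shown that one small random change of the penalty weights makes exact updating of the lasso cheap on every sufficiently long bounded stream. Apart from smaller terms, the cost of an observation is controlled by the geometric mean of its leverage and of the increase it causes in the objective. Each of the two has a limited total over the stream, whatever the dependence among the observations. This gives a guarantee of the kind that Chang and Tsay [5] inferred from simulation.

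The bounds are in expectation and amortized, so a particular observation may still be expensive. The data must not react to the weights, which excludes systems in which the fitted coefficients influence later observations. The operation counts assume exact arithmetic. Our second stage also differs from the DWL-update of [5], which restarts from the least squares fit on the old active set. We do not bound the length of that path.

We have not optimized the powers of $K$, $\Lambda$ and $\sigma_0$, and the matching lower bound concerns only the lasso with penalty $\lambda\sqrt n$ and no forgetting. Rolling windows remain open. Deleting one old observation can lower the objective sharply, so the argument for (17) does not carry over from exponential forgetting.
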